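# A FOURTH MOMENT PROOF OF ADAPTIVITY FOR JUMP DENSITY ESTIMATION IN A MIXED COMPOUND POISSON PROCESS

Claude

*Autonomous unpublished manuscript*

**ABSTRACT.** Let $Y(t)=\sum_{i=1}^{N(\Lambda t)}\xi_i$ be a compound Poisson process whose intensity $\Lambda$ is exponentially distributed. Comte, Duval, Genon-Catalot and Kappus estimated the density $f$ of the $\xi_i$ from $n$ copies of $Y(\Delta)$ by Fourier inversion with a penalized cut off, and derived an oracle inequality from Talagrand's inequality. We give a short, self-contained proof which uses no concentration inequality. It rests on the triangle inequality and on the fourth moment of one $U$-statistic. The estimator and the order of the remainder are unchanged, and the condition $\kappa\ge96$ on the penalty constant becomes $\kappa>1$. The same two lemmas give the oracle inequality for their small $\Delta$ estimator. *January 2027*

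**Keywords.** Adaptive estimation. Decompounding. Mixed compound Poisson process. Oracle inequality. $U$-statistics.

**AMS Classification.** 62G07, 62M09

## 1. INTRODUCTION

Decompounding is the problem of recovering the law of the terms of a random sum from observations of the sum. For Poisson sums, see Buchmann and Grübel (2003), van Es *et al.* (2007) and Comte *et al.* (2014). For other known counting distributions, see Bøgsted and Pitts (2010). Comte, Duval, Genon-Catalot and Kappus (2014), hereafter CDGK, treat the mixed model

$$Y(t)=\sum_{i=1}^{N(\Lambda t)}\xi_i .\tag{1}$$

Here $N$ is a unit rate Poisson process, the $\xi_i$ are *i.i.d.* with density $f$, $\Lambda$ is a positive random variable, and the three are independent. The data are $n$ independent copies of $Y(\Delta)$.

Their main result, Theorem 2.1, states that for exponential $\Lambda$ a penalized cut off achieves the bias-variance compromise up to a remainder of order $1/(n\Delta)$. Its proof expands the error into seven terms and bounds six of them through Rosenthal's inequality and moments of two estimated reciprocals. The leading term is handled by Talagrand's inequality (Klein and Rio (2005)), and the estimated penalty is then compared with the theoretical one on a suitable event. We know of no other proof. Duval and Kappus (2019) have an elementary analysis of a different selection rule in related models, at the price of a logarithmic factor.

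Our proof has three steps.

1. By the triangle inequality, it suffices to bound the stochastic error by a fraction of the square root of the *observed* penalty, plus a remainder common to all cut offs (Lemma 3.1).
2. We condition on the number of non-zero observations. The estimator of $\mathbb P(Y(\Delta)\neq0)$ then cancels, and the required bound reduces to one for an ordinary empirical characteristic function, with no weight.
3. The norm of the error of that function increases with the cut off, so only a geometric grid of cut offs matters. On this grid, a fourth moment gives a convergent series (Lemma 3.2).

The ingredients have precedents. The reduction of an integrated squared error to a degenerate $U$-statistic is used by Hall (1984), and the fourth moment computation is classical (see de Jong (1987)). Stone (1984) and Baraud (2000) analyse selection rules by moment bounds. The closest treatment of the leading term is that of Lerasle *et al.* (2016), who apply exponential inequalities for $U$-statistics to bounded densities. Lemma 3.1 is in the spirit of the comparison arguments for Lepski's method (Birgé (2001), Lacour and Massart (2016)). Inequality (11) is a pathwise form of a lemma of Neumann (1997), and working with the non-zero observations is customary in decompounding. Our contribution is the combination of steps 1–3.

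Section 2 recalls the estimators and states the results. Section 3 contains the proofs. The Appendix shows that an upper bound on $\Delta$ cannot be omitted.

## 2. ESTIMATORS AND ADAPTIVE RISK BOUNDS

### 2.1. Notation and assumptions

We write $t^*(u)=\int e^{iux}t(x)dx$ and denote the $\mathbb L^2(\mathbb R)$ norm by $\|\cdot\|$. For real $m>0$, set

$$\langle t_1,t_2\rangle_{(m)}=\frac1{2\pi}\int_{-\pi m}^{\pi m}t_1(u)\overline{t_2(u)}\,du,\qquad \|t\|_{(m)}^2=\langle t,t\rangle_{(m)} .$$

Define $f_m$ by $f_m^*=f^*\mathbf 1_{[-\pi m,\pi m]}$. Throughout we assume:

**(H)** $f\in\mathbb L^2(\mathbb R)$; $\Lambda$ is exponential with mean $\mu\in[\mu_0,\mu_1]$, where $\mu_0>0$; and $1/n\le\Delta\le\Delta_1$.

The condition $n\Delta\ge1$ only says that the set of cut offs is not empty. For $\Delta_1$, see Remark 1. Put

$$T=n\Delta,\qquad M=\lfloor T\rfloor,\qquad a=\mu\Delta,\qquad q=\mathbb P(Y(\Delta)\ne0)=\frac a{1+a}.$$

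Let $\phi$ be the characteristic function of $Y(\Delta)$, and let $g$ be the density of $Y(\Delta)$ given $Y(\Delta)\ne0$. Integrating $\exp(-\lambda\Delta(1-f^*))$ against the law of $\Lambda$, and using $\phi=1-q+qg^*$, we get

$$\frac1\phi=1+a-af^*,\qquad g^*=f^*\phi .\tag{2}$$

In particular $1\le1/|\phi|\le1+2a$, $|g^*|\le|f^*|$ and $\|g\|\le\|f\|$.

### 2.2. Fixed sampling interval

Let $Y_1,\dots,Y_n$ be the observations and let $k>0$ be a constant. Define

$$\hat q=\frac1n\sum_{j=1}^n\mathbf 1_{Y_j\ne0},\qquad \hat\phi(u)=\frac1n\sum_{j=1}^ne^{iuY_j},\qquad \hat Q(u)=\frac1n\sum_{j=1}^ne^{iuY_j}\mathbf 1_{Y_j\neq0},$$

$$\frac1{\tilde q}=\frac1{\hat q}\mathbf 1_{\hat q\ge k\sqrt{\Delta/n}},\qquad \psi=\frac1{\hat\phi}\mathbf 1_{|\hat\phi|\ge k/\sqrt n},\qquad \hat g^*=\frac{\hat Q}{\tilde q},\qquad \hat f^*=\hat g^*\psi .$$

The estimator of CDGK is $\hat f_{\hat m}$, where

$$\hat f_m(x)=\frac1{2\pi}\int_{-\pi m}^{\pi m}e^{-iux}\hat f^*(u)du,\qquad \hat m\in\arg\min_{m\in\{1,\dots,M\}}\Big(-\|\hat f_m\|^2+\frac{\kappa}{n\tilde q}\|\psi\|_{(m)}^2\Big).$$

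**Theorem 2.1.** *Assume **(H)**. Let $\kappa_0>1$ and $c>2(1-\kappa_0^{-1/2})^{-2}$. Then, for all $\kappa\ge\kappa_0$,*

$$\mathbb E\|\hat f_{\hat m}-f\|^2\le c\inf_{m\in\{1,\dots,M\}}\Big(\|f-f_m\|^2+\frac{\kappa}{2\pi nq}\int_{-\pi m}^{\pi m}\frac{du}{|\phi(u)|^2}\Big)+\frac{c'}{n\Delta},$$

*where $c'$ depends only on $\mu_0,\mu_1,\|f\|$ and the fixed constants $k,\Delta_1,\kappa_0,c$. In particular, one may take $c=4$ for all $\kappa\ge12$.*

Theorem 2.1 of CDGK is the case $\kappa_0=96$, $c=4$. The threshold $1$ matches the minimal constant found by Birgé and Massart (2007) in Gaussian models; we do not prove that it is minimal here.

**Remark 1.** CDGK work with $\Delta$ fixed or small, and do not list $k$ or an upper bound for $\Delta$ among the arguments of $c'$. Their proof absorbs factors such as $(1+2\mu\Delta)^4$ into the constants, so it uses such a bound. We have made it explicit because, for general $k$, the statement is false without it (see the Appendix). Our $c'$ is uniform over $\Delta\in[1/n,\Delta_1]$.

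### 2.3. Small sampling interval

Fix an integer $K\ge0$ and set

$$\tilde a=\frac{\hat q}{1-\hat q}\mathbf 1_{1-\hat q\ge k\sqrt{\Delta/n}},\qquad \tilde g^*=\frac{\hat g^*}{\max(1,|\hat g^*|)},\qquad \Pi(x,z)=(1+x)\sum_{j=0}^K(-x)^jz^{j+1}.$$

The second estimator of CDGK is $\hat f_{\hat m_K,K}$. Here $\hat f_{m,K}$ has Fourier transform $\Pi(\tilde a,\tilde g^*)\mathbf 1_{[-\pi m,\pi m]}$, and $\hat m_K$ minimizes $-\|\hat f_{m,K}\|^2+\kappa'(1+\tilde a)^2m/(n\tilde q)$ over $\{1,\dots,M\}$.

**Theorem 2.2.** *Assume **(H)** and $2\mu_1\Delta<1$. For all $\kappa'\ge12$,*

$$\mathbb E\|\hat f_{\hat m_K,K}-f\|^2\le12\inf_{m\in\{1,\dots,M\}}\Big(\|f-f_m\|^2+\kappa'\frac{(1+\mu\Delta)^3}{\mu}\frac m{n\Delta}\Big)+12\|f\|^2(\mu\Delta)^{2K+2}+\frac{E_K'}{n\Delta},$$

*where $E'_K$ depends only on $K,\mu_0,\mu_1,\|f\|$ and $k$. The same holds with $\mathbf 1_{\hat q>0}/\hat q$ in place of $1/\tilde q$.*

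This contains Theorem 2.2 of CDGK, whose proof is omitted there and whose middle term is at least $16\|f\|^2(\mu_1\Delta)^{2K+2}$.

## 3. PROOFS

### 3.1. Two lemmas

The first lemma is deterministic.

**Lemma 3.1.** *Let $F$ be locally square integrable, and let $t_m$ have Fourier transform $F\mathbf 1_{[-\pi m,\pi m]}$. Let $P_1,\dots,P_M\ge0$, and let $\hat m$ minimize $-\|t_m\|^2+P_m^2$. Suppose that, for some $\eta\in[0,1)$ and $\rho\ge0$,*

$$\|F-f^*\|_{(m)}\le\eta P_m+\rho,\qquad m=1,\dots,M.\tag{3}$$

*Then $(1-\eta)\|t_{\hat m}-f\|\le\|f-f_m\|+P_m+\rho$ for every $m\in\{1,\dots,M\}$.*

**Proof.** Let $b=\|f-f_m\|$ and $v_\ell=\|t_\ell-f_\ell\|=\|F-f^*\|_{(\ell)}$. By Plancherel's formula, $\|t_{\ell'}-t_\ell\|^2=\|t_{\ell'}\|^2-\|t_\ell\|^2$ for $\ell\le\ell'$.

If $\hat m\le m$, minimality gives $\|t_m-t_{\hat m}\|\le P_m$. Hence

$$\|t_{\hat m}-f\|\le P_m+v_m+b\le b+(1+\eta)P_m+\rho,$$

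and we multiply by $1-\eta$.

If $\hat m>m$, minimality gives $P_{\hat m}\le P_m+\|t_{\hat m}-t_m\|$. Writing $F=f^*+(F-f^*)$ on $\pi m<|u|\le\pi\hat m$ shows that $\|t_{\hat m}-t_m\|\le b+v_{\hat m}$. By (3), $v_{\hat m}\le\eta(P_m+b+v_{\hat m})+\rho$, that is,

$$(1-\eta)(b+v_{\hat m})\le b+\eta P_m+\rho .$$

Since $\|t_{\hat m}-f\|\le b+v_{\hat m}$, the result follows. $\square$

**Lemma 3.2.** *Let $Z_1,\dots,Z_s$ be i.i.d. with density $g\in\mathbb L^2(\mathbb R)$, and let $W(u)=s^{-1}\sum_{j}e^{iuZ_j}-g^*(u)$. For $\theta>1$, set*

$$\zeta=\max_{m\in\{1,\dots,M\}}\Big(\|W\|_{(m)}-\theta\sqrt{m/s}\Big)_+ .$$

*Then $\mathbb E\zeta^2\le C(1/s+M/s^2)$, where $C$ depends only on $\theta$ and an upper bound for $\|g\|$.*

**Proof.** Let $X_j(u)=e^{iuZ_j}-g^*(u)$. For real $\ell\ge1$, put $h_{ij}=\langle X_i,X_j\rangle_{(\ell)}$ and $U_\ell=\sum_{i\ne j}h_{ij}$. Since $X_j(-u)=\overline{X_j(u)}$, the $h_{ij}$ are real and symmetric. Moreover $|h_{ij}|\le4\ell$ and $h_{jj}\le(\sqrt\ell+\|g\|)^2$. By independence,

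$$\sigma^2:=\mathbb Eh_{12}^2=\frac1{4\pi^2}\iint_{[-\pi\ell,\pi\ell]^2}\big|g^*(u-v)-g^*(u)\overline{g^*(v)}\big|^2du\,dv\le2\ell\|g\|^2+2\|g\|^4\le C\ell .$$

Expand $\mathbb EU_\ell^4$ into expectations of products of four factors $h_{ij}$. As the $X_j$ are centered, a product in which some index occurs only once has mean zero. Two kinds of products remain.

- Those with at most three distinct indices. There are at most $Cs^3$ of them, and by Hölder's inequality each has mean at most $\mathbb Eh_{12}^4\le16\ell^2\sigma^2$.
- Those with four distinct indices, each occurring twice. There are at most $Cs^4$ of them. Up to relabelling they are $(h_{12}h_{34})^2$ or $(h_{12}h_{34})(h_{23}h_{41})$, so by the Cauchy–Schwarz inequality each has mean at most $\sigma^4$.

Therefore

$$\mathbb EU_\ell^4\le C(s^4\ell^2+s^3\ell^3).\tag{4}$$

Choose $\epsilon>0$ with $(1+\epsilon)(1+2\epsilon)=\theta^2$. Then $h_{jj}\le(1+\epsilon)\ell+C$. Using $x\le y+x^4/y^3$ with $x=U_\ell$ and $y=\epsilon s\ell$, we get

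$$s^2\|W\|_{(\ell)}^2=\sum_jh_{jj}+U_\ell\le(1+2\epsilon)s\ell+Cs+\frac{U_\ell^4}{(\epsilon s\ell)^3}.\tag{5}$$

Let $\mathcal G$ be the set of powers $(1+\epsilon)^j$, $j\ge0$, that are smaller than $(1+\epsilon)M$. Each $m\in\{1,\dots,M\}$ has some $\ell\in\mathcal G$ with $m\le\ell<(1+\epsilon)m$, and then $\|W\|_{(m)}\le\|W\|_{(\ell)}$. Since $(x-y)_+^2\le(x^2-y^2)_+$ for $x,y\ge0$, (5) and (4) give

$$s^2\,\mathbb E\zeta^2\le Cs+\sum_{\ell\in\mathcal G}\frac{\mathbb EU_\ell^4}{(\epsilon s\ell)^3}\le Cs+C\sum_{\ell\in\mathcal G}\Big(\frac s\ell+1\Big)\le C(s+M).\qquad\square$$

### 3.2. Conditioning and moments

From now on, $C$ denotes constants with the dependence allowed in the theorem being proved. They may also depend on $\theta$ and on the order of a moment, but never on $n,\Delta,m,u,\kappa$ or $\kappa'$. By **(H)**, we have $n\ge T/C$ and $T/C\le nq\le CT$.

Let $S=n\hat q$ be the number of non-zero observations. Define

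$$B=\{S\ge k\sqrt T\},\qquad [X]_p=\big(\mathbb E|X|^p\mathbf 1_B\big)^{1/p}.$$

Outside $B$, all the estimators vanish. On $B$, we have $S\ge1$, $n\tilde q=S$, and $\hat g^*$ is the empirical characteristic function of the non-zero observations. Given $S$, these are *i.i.d.* with density $g$. So Lemma 3.2 applies conditionally, with $s=S$ and $W=\hat g^*-g^*$.

The variable $S$ is binomial $(n,q)$, and

$$\mathbb E\frac1{(S+1)\cdots(S+j)}=\frac{\sum_{s=0}^n\binom{n+j}{s+j}q^{s+j}(1-q)^{n-s}}{(n+1)\cdots(n+j)\,q^j}\le\frac1{(nq)^j}.\tag{6}$$

For $S\ge1$, we have $S^{-j}\le\frac{(j+1)!}{(S+1)\cdots(S+j)}$ and $\frac1S\le\frac1{S+1}+\frac3{(S+1)(S+2)}$. Together with Markov's inequality, (6) yields, for every even $p$,

$$[S^{-1/2}]_p\le\frac C{\sqrt T},\qquad [S^{-1/2}]_2\le\frac{1+C/T}{\sqrt{nq}},\qquad \mathbb P(B^c)\le\frac{(k\sqrt T+2)^2}{(nq)^2}\le\frac CT .\tag{7}$$

Next, if $\bar X$ is the average of $s$ independent centered complex variables bounded by $2$, then

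$$\mathbb E|\bar X|^{2j}\le C_js^{-j}.\tag{8}$$

Indeed, as before, only products with at most $j$ distinct indices contribute to the expansion. By (7), (8) and Lemma 3.2, and because $M\le T$,

$$[W(u)]_4\le C/\sqrt T,\tag{9}$$

$$[\zeta]_2\le C/\sqrt T.\tag{10}$$

Finally, for $z\ne0$, $\hat z=z+\delta$ and $\tau>0$,

$$\Big|\frac1{\hat z}\mathbf 1_{|\hat z|\ge\tau}-\frac1z\Big|\le\frac2{|z|^2}\Big(\tau+\frac{|\delta|^2}\tau\Big).\tag{11}$$

To see this, note that the left side equals $|z|^{-2}|\delta-\delta^2/\hat z|$ if $|\hat z|\ge\tau$. Otherwise it equals $|z|^{-2}|z|\le|z|^{-2}(\tau+|\delta|)$. In both cases, use $|\delta|\le\tau+|\delta|^2/\tau$.

### 3.3. Proof of Theorem 2.1

Fix $\theta>1$ and $\epsilon>0$ such that $\eta:=\theta/\sqrt{\kappa_0}<1$ and $(2+2\epsilon)/(1-\eta)^2\le c$. Set

$$d=\psi-1/\phi,\qquad r=\psi-(1+a)=d-af^*,$$

where the last equality is (2). By (11) with $\tau=k/\sqrt n$, and by (8),

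$$[d(u)]_4\le CT^{-1/2},\qquad [r(u)]_4\le C\big(T^{-1/2}+|f^*(u)|\big).\tag{12}$$

*Verification of (3).* On $B$, the square root of the penalty is $P_m=\sqrt{\kappa/S}\,\|\psi\|_{(m)}$, and

$$\hat f^*-f^*=(g^*+W)\psi-g^*/\phi=(1+a)W+Wr+g^*d .$$

We have $\|W\|_{(m)}\le\theta\sqrt{m/S}+\zeta$ and $(1+a)\sqrt m=\|\psi-r\|_{(m)}\le\|\psi\|_{(m)}+\|r\|_{(M)}$. Hence (3) holds for $F=\hat f^*$, with

$$\rho=(1+a)\zeta+\theta\big\|r/\sqrt S\big\|_{(M)}+\|Wr\|_{(M)}+\|g^*d\|_{(M)} .$$

*The remainder.* By the Cauchy–Schwarz inequality, (7), (9) and (12), each of $r(u)/\sqrt S$, $W(u)r(u)$ and $g^*(u)d(u)$ has $[\cdot]_2$ norm at most $CT^{-1/2}(T^{-1/2}+|f^*(u)|)$. Integrating the squares over $[-\pi M,\pi M]$ and adding (10), we get

$$[\rho]_2^2\le\frac CT\Big(1+\frac MT+\|f\|^2\Big)\le\frac CT .$$

*The penalty.* Let $\mathrm{pen}(m)=\kappa\|1/\phi\|_{(m)}^2/(nq)$. By (7) and (12), and since $|\phi|\le1$ and $nq\le CT$,

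$$\big[\psi(u)/\sqrt S\big]_2\le\frac{[S^{-1/2}]_2}{|\phi(u)|}+[d(u)]_4[S^{-1/2}]_4\le\frac{1+C/\sqrt T}{|\phi(u)|\sqrt{nq}} .$$

Thus $[P_m]_2\le(1+C/\sqrt T)\sqrt{\mathrm{pen}(m)}$.

*Conclusion.* Let $R=\|\hat f_{\hat m}-f\|$. Lemma 3.1 and Minkowski's inequality give, for every $m$,

$$(1-\eta)[R]_2\le\|f-f_m\|+(1+C/\sqrt T)\sqrt{\mathrm{pen}(m)}+C/\sqrt T .\tag{13}$$

Choose $T_0$ such that $(1+C/\sqrt{T_0})^2\le1+\epsilon$. For $T\ge T_0$, the Cauchy–Schwarz inequality turns (13) into

$$[R]_2^2\le\frac{2+2\epsilon}{(1-\eta)^2}\Big(\|f-f_m\|^2+\mathrm{pen}(m)+\frac{C^2}{\epsilon T}\Big).$$

As $\mathbb ER^2=[R]_2^2+\|f\|^2\mathbb P(B^c)$, the theorem follows from (7).

For $T<T_0$, use $|\hat f^*|\le|\psi|$ and $[\psi(u)]_2\le C$. These give $\mathbb ER^2\le2\|f\|^2+CM\le c'/T$.

The last assertion holds because $2(1-12^{-1/2})^{-2}<3.96$. $\square$

### 3.4. Proof of Theorem 2.2

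Here we may take $\Delta_1=1/(2\mu_1)$, and $a<1/2$. For the version with $\mathbf 1_{\hat q>0}/\hat q$, take $B=\{S\ge1\}$; the bounds of Section 3.2 are unchanged.

Apply (11) with $z=1-q$, $\hat z=1-\hat q$ and $\tau=k\sqrt{\Delta/n}$, noting that $\tau\le C/\sqrt T$ and $n\tau=k\sqrt T$. With (8) and $a=q/(1-q)$, this gives, for every even $p$,

$$[\tilde a-a]_p\le C/\sqrt T.\tag{14}$$

By (2), $1+ag^*=(1+a)\phi$, so $\Pi(a,g^*)=f^*\big(1-(-ag^*)^{K+1}\big)$. On $B$, we have $\tilde g^*=g^*+W$, and for $j\ge1$,

$$|(\tilde g^*)^{j+1}-(g^*)^{j+1}|\le(j+1)|W|\,(|W|+|f^*|).$$

Let $F=\Pi(\tilde a,\tilde g^*)$. Changing the two arguments of $\Pi$ one at a time, we obtain

$$|F-f^*|\le(1+\tilde a)|W|+a^{K+1}|f^*|+C(1+\tilde a)^{K+1}\big(|W|^2+|f^*W|+|\tilde a-a||f^*|\big).$$

So (3) holds with $P_m=(1+\tilde a)\sqrt{\kappa'm/S}$, $\theta=2/\sqrt3$, $\eta=1/3$ and

$$\rho=a^{K+1}\|f\|+C(1+\tilde a)^{K+1}\rho',\qquad \rho'=\zeta+\|W^2\|_{(M)}+\|f^*W\|_{(M)}+|\tilde a-a| .$$

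The variable $\tilde a$ is a function of $S$. By Lemma 3.2 and (8), $\mathbb E(\rho'^2\mid S)\le C(1/S+M/S^2+|\tilde a-a|^2)$ on $B$. The Cauchy–Schwarz inequality, (7) and (14) now give

$$[\rho]_2\le a^{K+1}\|f\|+\frac C{\sqrt T},\qquad [P_m]_2\le\Big(1+\frac C{\sqrt T}\Big)\Big(\kappa'\frac{(1+a)^3}{\mu}\frac mT\Big)^{1/2}.$$

We conclude as in Section 3.3. For $T$ so large that $(1+C/\sqrt T)^2\le2$, squaring the four-term analogue of (13) produces the factor $(1+2+1+1)/(1-\eta)^2<12$. For bounded $T$, use $|F|\le C(1+\tilde a)^{K+1}$ and (14). $\square$

## APPENDIX. THE UPPER BOUND ON $\Delta$

We show that, for any $c,\kappa>0$, there are $k$ and $f$ for which the inequality of Theorem 2.1 fails with every $c'$ independent of $n$ and $\Delta$.

Take $\mu=1$ and the Fejér density, $f^*(u)=(1-|u|)_+$. Fix an integer $L>64\pi c\kappa$ and let $k^2=32L+2$. Let $\Delta\to\infty$ through the integers, with $n=L\Delta^2$.

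Since $f_1=f$ and $1/|\phi|\le1+\Delta$, the right side of the inequality is at most

$$\frac{c\kappa(1+\Delta)^2}{nq}+\frac{c'}{n\Delta}\longrightarrow\frac{c\kappa}L<\frac1{64\pi}.$$

For $u\in[1/4,1/2]$, we have $0<\phi(u)\le4/\Delta$, so $\mathbb E|\hat\phi(u)|^2\le(16L+1)/n$. By Markov's inequality, $\psi(u)=0$ with probability at least $1/2$. As $f^*\ge1/2$ on this interval, the left side is at least

$$\frac1{2\pi}\int_{1/4}^{1/2}|f^*(u)|^2\,\mathbb P(\psi(u)=0)\,du\ge\frac1{64\pi}.$$

The inequality therefore fails for large $\Delta$. $\square$
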